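# When the Upper Bound Theorem Is Asymptotically Sharp for Parametric Nearest Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a point vary in an $m$-dimensional flat of Euclidean $s$-space, where $s\ge2$ and $1\le m\le s$. Its nearest point in the convex hull of $N>s$ given points is a piecewise affine function. By the upper bound theorem, the number of pieces is at most the number of nonempty faces of a cyclic polytope. We prove that, for fixed $s$ and $N\to\infty$, this bound is asymptotically attained if and only if $m\ge2\lfloor s/2\rfloor-3$. For a line, which is the case of Philip's quadratic programming algorithm, the largest number of pieces is $2N^2-O(N)$ in dimension 4 and $6N^2-O(N)$ in dimension 5. In each dimension $s\ge6$, the bound for a line can be lowered, for large $N$, by a constant factor depending on $s$.

## 1. Introduction

Let $R^s$ carry the inner product $(x,y)=x^\top Cy$, with $C$ positive definite, and let $A=\{a_1,\dots,a_N\}$, $N>s\ge2$. We write $Py$ for the solution of

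$$\inf\{\|x-y\|:x\in\operatorname{conv}(A)\}.\tag{I}$$

PHILIP [1] finds $Pd$ by following $Py$ while $y$ runs along the segment from a starting point $c$ to $d$. His theorem divides the segment into finitely many intervals, on each of which $Py$ is affine and stays in one simplex spanned by points of $A$. He calls such a division a $(\lambda,K)$-sequence. We shall study how many intervals can be needed.

More generally, we let $y$ vary in a flat of dimension $m$, $1\le m\le s$, as in multiparametric quadratic programming (see e.g. [2]). Let $T_m(N,s)$ be the largest number of affine pieces of $P$ on such a flat, over all sets $A$, inner products and flats.

Every piece belongs to a face of $\operatorname{conv}(A)$; for a bound of this kind see GUPTA, MORTAGY and POKUTTA [3]. By the upper bound theorem of MCMULLEN [4], an $s$-polytope with at most $N$ vertices has, in each dimension, at most as many faces as the cyclic $s$-polytope with $N$ vertices. Put $k=\lfloor s/2\rfloor$. Any $k$ vertices of the cyclic polytope span a face. The number of its nonempty faces, the polytope itself included, is

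$$\Phi(N,s)=\sum_{i=0}^s2^{s-i}h_i,\qquad h_i=h_{s-i}=\binom{N-s-1+i}{i}\quad(i\le k).\tag{1}$$

For fixed $s$ this gives

$$\Phi(N,s)=3^{s-2k}\,2^kN^k/k!+O(N^{k-1}).\tag{2}$$

In the other direction, AMENTA and ZIEGLER [5] have constructed polytopes with plane sections having $\Omega(N^k)$ edges. GÄRTNER, JAGGI and MARIA [6] have shown how stretching turns a large section into a long path of nearest points. Together these ideas give the order of magnitude $N^k$, but not the constant. MAIRAL and YU [7] have found the exact worst case for the related Lasso problem when the dimension may grow with the number of points. For monotone edge paths, the upper bound theorem is known to be exact up to dimension 4, and not exact in dimension 6 with 9 facets; see PFEIFLE and ZIEGLER [8].

We shall prove that, for fixed $s$,

$$\lim_{N\to\infty}T_m(N,s)/\Phi(N,s)=1\quad\text{if and only if}\quad m\ge2k-3.$$

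This determines the leading term of $T_m$ when $m\ge 2k-3$, and it improves the leading term of the upper bound in all other cases. For a line, the dividing point lies between dimensions 5 and 6. The full statement is in section 7, and cones are treated in section 8.

*Remark 1.* The starting point is unrestricted, as in the theorem of [1]. We do not require that it lie in $\operatorname{conv}(A)$.

*Remark 2.* For $m\le2k-4$ we do not determine the leading constant. The gain over (2) comes from Ramsey's theorem, and the value that our proof gives for it is very small.

## 2. A General Outline of the Method

To a point $y$ we attach two vectors in $R^{s+1}$. One is $X=(1,Py)$. The other is the coefficient vector $f$ of the affine function $z\mapsto(Py-y,z-Py)$, which supports $\operatorname{conv}(A)$ at $Py$. When $y$ runs through an $m$-flat, the pairs $(X,f)$ stay in a linear space of dimension $s+m+2$.

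If nearly $\Phi(N,s)$ pieces occur, then nearly every $k$-subset of $A$ supports one of them. In section 4 we show that, for large $N$, the corresponding pairs then span at least $s+2k-1$ dimensions. This forces $m\ge2k-3$.

For the converse we begin with linear relations between $X$ and $f$, and afterwards construct the inner product and the flat from them (section 5). For points on the moment curve in $R^{2k}$, we find three relations that are compatible with almost all faces (section 6). Three relations leave a flat of dimension $2k-3$.

## 3. Pieces and Faces

We use the following definitions and notations.

1. An index set $K$ is a nonempty subset of $\{1,\dots,N\}$. As in [1], $L(K)$ is the affine hull of $\{a_i:i\in K\}$, and $C(K)$ is the relative interior of its convex hull.

2. $A$ is in *general position* if any $s+1$ of its points are affinely independent.

3. A face $F$ of $\operatorname{conv}(A)$ is *visited* on the flat $Y$ if $Py$ lies in the relative interior of $F$ for all $y$ in a nonempty open subset of $Y$. We write $P_F$ for the orthogonal projection on the affine hull of $F$.

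4. The *number of pieces* on $Y$ is the least number of affine maps such that, at each point of $Y$, one of them agrees with $P$.

5. A dot denotes the standard scalar product. The coordinates of $R^{s+1}$ are numbered $0,\dots,s$, and the unit vectors are $e_0,\dots,e_s$.

We recall that $P$ is continuous, and that a point $x\in\operatorname{conv}(A)$ equals $Py$ exactly when $(x-y,a_i-x)\ge0$ for all $i$.

**Proposition 1.** *The number of pieces on $Y$ equals the number of faces visited on $Y$.*

*Proof.* The points projected into the relative interior of $F$ form a convex set, on which $P=P_F$. Finitely many such sets cover $Y$, so those with interior points in $Y$ have a dense union. By continuity, the maps $P_F$ with $F$ visited suffice.

Conversely, suppose that affine maps $g_1,\dots,g_t$ suffice, and let $F$ be visited. The flats $\{g_i=P_F\}$ cover an open subset of $Y$, so some $g_i$ equals $P_F$ on all of $Y$. Suppose that $P_F=P_G$ on $Y$ for two visited faces. Then a relatively interior point of $G$ lies in the affine hull of $F$, and hence in $F$. Thus $G\subset F$, and by symmetry $F=G$. QED.

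**Proposition 2.** *The maximum $T_m(N,s)$ is attained with $A$ in general position and with a flat that is contained in no $L(K)$, $|K|\le s$.*

*Proof.* Approximate an extremal pair $A,Y$ by pairs $A_\nu,\,Y+w_\nu$ of the stated kind, with $w_\nu\to0$. Passing to a subsequence, we may assume that they all have the same number $t$ of pieces. These pieces are orthogonal projections on flats through a bounded set, so we may also assume that their coefficients converge. The projection of $y+w_\nu$ on $\operatorname{conv}(A_\nu)$ tends to $Py$. Hence the $t$ limiting maps suffice on $Y$, and $t\ge T_m(N,s)$. QED.

**Corollary.** $T_m(N,s)\le\Phi(N,s)$, *by the upper bound theorem.*

## 4. Proofs for the Upper Bound

The next proposition is due to PÓR [9, Theorem 1.3], and for $r=2$ to ROSENTHAL (see [9]). We include a short proof, which, like Pór's, uses linear forms that vanish on the first and last terms of the sequence.

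**Proposition 3.** *Let $r\ge2$, $n$ and $\Lambda>1$ be given. Consider a sufficiently long sequence in $R^r$, any $r$ terms of which are linearly independent. It has a subsequence $v_1,\dots,v_n$ for which there is a basis $\varphi_0,\dots,\varphi_{r-1}$ of linear forms with all $\varphi_u(v_i)>0$ and*

$$\frac{\varphi_{u'}(v_{i'})}{\varphi_u(v_{i'})}\ge\Lambda\,\frac{\varphi_{u'}(v_i)}{\varphi_u(v_i)}\qquad(u<u',\ i<i').\tag{3}$$

*The required length depends only on $r,n,\Lambda$.*

*Proof.* By Ramsey's theorem, pass to a long subsequence in which all determinants of $r$ terms, taken in order, have the same sign, say positive.

Let $1\le u\le r-1$. Consider terms $U,a,b,c,d,V$ in this order, where $U$ stands for $u-1$ terms and $V$ for $r-1-u$ terms. Put $[ab]=\det(U,a,b,V)$, and so on, and

$$\chi=\frac{[ac][bd]}{[ab][cd]}.$$

By Ramsey's theorem again, we may assume for each $u$ that $\chi\ge\Lambda$ holds for all choices or for none.

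The second alternative is impossible in a long sequence. Indeed, fix $U$ and $V$ at the two ends. Modulo their span, the other terms are plane vectors lying in angular order in an open half-plane. After positive scalings we therefore have $[ab]=t_b-t_a$ for an increasing real sequence $t$, and

$$\chi=\frac{t_c-t_a}{t_b-t_a}\cdot\frac{t_d-t_b}{t_d-t_c}.$$

Both factors exceed 1. The shortest gap between consecutive numbers $t$ has more than $\Lambda+2$ terms on one side. If this is the right side, let $a,b$ be the ends of the gap and $c,d$ the last two terms. The first factor is then at least $\Lambda$. The other case is symmetric.

Now set aside the first $r-1$ and the last $r-1$ terms. Let $\varphi_u(x)$ be the determinant of the first $u$ terms, $x$, and the last $r-1-u$ terms. This form vanishes on the first $u$ terms but not on the next one, so the $\varphi_u$ are a basis. They are positive on the remaining terms. For two such terms $b,c$ in order, $\varphi_u(c)\varphi_{u-1}(b)/(\varphi_{u-1}(c)\varphi_u(b))$ is one of the numbers $\chi$. This gives (3). QED.

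**Proposition 4.** *For all $r,k\ge2$ there is a number $N_0$ with the following property. Let $v_1,\dots,v_{N_0}\in R^r$, any $r$ of them linearly independent. For each $k$-set $K$ of indices, let $X_K$ be a positive combination of the $v_i$, $i\in K$. Let $f_K\ne0$ satisfy $f_K\cdot v_i\ge0$ for all $i$, with equality for $i\in K$. Then the pairs $(X_K,f_K)$ span a space $Z$ of dimension at least $r+2k-2$.*

*Proof.* Assume that $\dim Z\le r+2k-3$. By prop. 3 we may suppose that (3) holds with $\Lambda=9r^4$, for as long a sequence as we wish. To each tuple $I=(i_0<i_1<\dots<i_{2k})$ we attach the set $K=\{i_1,i_3,\dots,i_{2k-1}\}$ and the pair $z_I=(X_K,f_K)$.

*Step 1: dominant coefficients.* Write $f_K\cdot x=\sum_u\gamma_u\varphi_u(x)$. For $0\le b\le2k$, the $r$ numbers $(-1)^b\gamma_u\varphi_u(v_{i_b})$ have a nonnegative sum and are not all zero. Let the largest of them have index $u_b$. Then $\gamma_{u_b}$ has the sign $(-1)^b$, and

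$$r\,|\gamma_{u_b}|\,\varphi_{u_b}(v_{i_b})\ge|\gamma_u|\,\varphi_u(v_{i_b})\qquad\text{for all }u.$$

For $b<b'$ put $\psi(i)=\varphi_{u_{b'}}(v_i)/\varphi_{u_b}(v_i)$. Using the last inequality at $i_b$ and at $i_{b'}$, we get

$$\psi(i_b)/r\le|\gamma_{u_b}/\gamma_{u_{b'}}|\le r\,\psi(i_{b'}).\tag{4}$$

Since $\Lambda>r^2$, (3) and (4) exclude $u_{b'}<u_b$. The signs exclude $u_{b+1}=u_b$. Hence $u_0<u_1<\dots<u_{2k}$.

*Step 2: links.* Consider on $Z$ the $r$ linear forms $(X,f)\mapsto\varphi_u(X)$, again called $\varphi_u$. Consider also the $2k+1$ forms $g_b$, where $g_b(X,f)$ is the coefficient of $\varphi_{u_b}$ in $f$. None of these forms vanishes at $z_I$.

Divide each form by its value at $z_I$. Among the normalized forms, choose a basis of their span whose determinant has the largest absolute value. At least four of the $r+2k+1$ forms are left outside this basis.

By Cramer's rule, the coordinates of an outside form in this basis have absolute value at most 1. Evaluation at $z_I$ shows that they sum to 1. There are at most $2r$ of them, so one has absolute value at least $1/(2r)$. We choose one such coordinate and *link* the outside form to the corresponding basic form. In terms of the unnormalized forms, an outside form $\ell$ and its linked basic form $\ell'$ satisfy

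$$\frac1{2r}\le\left|\frac{\kappa\,\ell'(z_I)}{\ell(z_I)}\right|\le1,\tag{5}$$

where $\kappa$ is the coefficient of $\ell'$ in the expansion of $\ell$.

Colour $I$ by the indices $u_0,\dots,u_{2k}$, the choice of basis and the links. The number of colours is bounded in terms of $r$ and $k$, and the colour determines the numbers $\kappa$. By Ramsey's theorem there are $4k+2$ indices all of whose tuples have one colour. We use only these indices from now on.

For two tuples $I,I'$ put $Q(\ell)=|\ell(z_I)/\ell(z_{I'})|$. From (5),

$$1/(2r)\le Q(\ell)/Q(\ell')\le2r\qquad\text{for linked }\ell,\ell'.\tag{6}$$

From (3) and (4),

$$Q(g_b)\ge9r^2\,Q(g_{b'})\qquad\text{if }b<b'\text{ and }i_b>i'_{b'}.\tag{7}$$

*Step 3: the links reverse the order.* Take $I$ entirely to the right of $I'$. By (7), $Q(g_b)$ decreases by a factor at least $9r^2$ when $b$ increases. The ratio $\varphi_{u'}(X_K)/\varphi_u(X_K)$ is a weighted mean of the corresponding ratios at the $v_i$, $i\in K$. By (3), therefore, $Q(\varphi_u)$ increases by a factor at least $\Lambda$ when $u$ increases.

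By (6), two forms that are linked to each other, or to a common form, have values of $Q$ within a factor $4r^2$. So they cannot both be forms $g$, nor both be forms $\varphi$. It follows that the links are disjoint pairs, each consisting of one $g_b$ and one $\varphi_u$.

If $(g_b,\varphi_u)$ and $(g_{b'},\varphi_{u'})$ are links with $b<b'$, then (6) and (7) give $Q(\varphi_u)\ge\frac94Q(\varphi_{u'})$, so $u>u'$. We thus have four links $(g_{b_a},\varphi_{w_a})$ with

$$b_1<b_2<b_3<b_4,\qquad w_1>w_2>w_3>w_4.$$

*Step 4: a nested pair.* Now choose $I,I'$ so that all of $I'$ lies strictly between $i_{b_2}$ and $i_{b_2+1}$. Put $G_a=Q(g_{b_a})$ and $F_a=Q(\varphi_{w_a})$. By (7) we have $G_3\ge9r^2G_4$. By (7) with $I$ and $I'$ interchanged, we have $G_2\ge9r^2G_1$.

On the other hand, let $K'$ be the set attached to $I'$. Then $Q(\varphi_u)$ is a positive combination, with coefficients independent of $u$, of the numbers $\varphi_u(v_i)/\varphi_u(X_{K'})$, $i\in K$. Each $i\in K$ lies on one side of all of $K'$, so each of these numbers is monotone in $u$. Hence $F_2$ and $F_3$ are both at most $F_1+F_4$. With (6) we obtain

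$$9r^2(G_1+G_4)\le G_2+G_3\le2r(F_2+F_3)\le4r(F_1+F_4)\le8r^2(G_1+G_4),$$

which is impossible. QED.

**Proposition 5.** *Let $m\le2k-4$, where $k=\lfloor s/2\rfloor$, and let $N_0$ be the number of prop. 4 for $r=s+1$. For $N\ge N_0$,*

$$T_m(N,s)\le\Phi(N,s)-\binom Nk\Big/\binom{N_0}k.$$

*Proof.* Take $A,Y$ as in prop. 2, and put $v_i=(1,a_i)$. Suppose that the $k$-set $K$ spans a visited face. We can choose $y\in Y$ outside $L(K)$ with $x=Py\in C(K)$. Put $X_K=(1,x)$, and define $f_K$ by $f_K\cdot(1,z)=(x-y,z-x)$. These vectors have the properties required in prop. 4.

Write $X=(X_0,X')$ and $f=(f_0,f')$. The linear map

$$(X,f)\mapsto(X_0,\,X'-C^{-1}f')$$

has a kernel of dimension $r$, and it takes $(X_K,f_K)$ to $(1,y)$. So all our pairs lie in a space of dimension $r+m+1\le r+2k-3$.

By prop. 4, every $N_0$-set of indices therefore contains a $k$-set that does not span a visited face. Double counting gives at least $\binom Nk/\binom{N_0}k$ such $k$-sets. Every $(k-1)$-dimensional face is spanned by exactly one $k$-set, and the cyclic polytope has $\binom Nk$ faces of this dimension. For the faces of the other dimensions we use the upper bound theorem. QED.

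## 5. The Algebra of the Examples

A *scheme of type* $(N,s,m)$ consists of vectors $v_1,\dots,v_N\in R^{s+1}$ with nonnegative zeroth coordinates, together with two $(s-m)\times(s+1)$ matrices $M,H$. We require that $He_0=0$ and that $MH^\top$ be symmetric and positive semidefinite.

For an index set $K$, consider the following linear equations in the unknowns $x_i$ $(i\in K)$ and $f\in R^{s+1}$:

$$f\cdot v_i=0\quad(i\in K),\qquad MX=Hf,\quad\text{where }X=\sum_{i\in K}x_iv_i.\tag{8}$$

The scheme *carries* $K$ if these equations are linearly independent and have a solution with $x_i>0$ for $i\in K$ and $f\cdot v_i>0$ for $i\notin K$. We call such a solution *strict*.

*Note:* The kernel of a surjective linear map varies continuously with the map. Hence independence and the existence of a strict solution survive small changes of the $v_i$, $M$ and $H$.

**Proposition 6.** *If a scheme of type $(N,s,m)$ carries $t$ sets, then $T_{m'}(N,s)\ge t$ for $m\le m'\le s$.*

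*Proof.* Let $t\ge1$. Increase the zeroth coordinates slightly and rescale the vectors, so that $v_i=(1,a_i)$. Write $M=(M_0,M')$ and $H=(0,H')$.

Suppose that $w^\top M'=w^\top H'=0$. A strict solution has $X_0>0$, so (8) gives $w^\top M_0=0$. The independence of (8) then gives $w=0$. Consequently, for $\varepsilon>0$,

$$(M'+\varepsilon H')(H'+\varepsilon M')^\top=(1+\varepsilon^2)MH^\top+\varepsilon(M'M'^\top+H'H'^\top)$$

is positive definite. By the Note we may therefore assume that $G=M'H'^\top$ is symmetric and positive definite.

Let $\Pi$ be the standard orthogonal projector on $\ker M'$, and put

$$W=H'^\top G^{-1}H'+\Pi.$$

Then $M'W=H'$, and $W$ is symmetric and positive semidefinite. If $v^\top Wv=0$, then $H'v=0$ and $v=M'^\top w$ for some $w$. This gives $Gw=0$ and $v=0$. So we may take $C=W^{-1}$. We also take $Y=\{y:M_0+M'y=0\}$, which has dimension $m$.

Let $K$ be carried, and scale a strict solution so that $X=(1,x)$. Write $f=(f_0,f')$ and put $y=x-Wf'$. By (8) we have $y\in Y$, and

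$$(x-y,a_i-x)=f'\cdot(a_i-x)=f\cdot v_i.$$

This is zero for $i\in K$ and positive otherwise. Thus $x=Py$, and the $a_i$, $i\in K$, are exactly the points of $A$ in a face. They are affinely independent, because the equations (8) are independent.

For $y^*$ near $y$, let $x^*$ be the orthogonal projection of $y^*$ on $L(K)$. Its barycentric coordinates are still positive, and so are the numbers $(x^*-y^*,a_i-x^*)$, $i\notin K$. Hence $Py^*=x^*\in C(K)$. The face is therefore visited on every flat containing $Y$. QED.

We next multiply the number of carried sets without increasing $m$. The two constructions are modelled on the deformed products of [5] and on the tripling step of [7].

Call a scheme *extendable*, with respect to a family of carried sets, if there are vectors $\eta,\theta,\theta'$ with

$$M\eta=M\theta'=H\theta=0,\qquad\theta\cdot\theta'=1,\qquad\theta\cdot\eta=0,\qquad\eta_0=\theta'_0=0,\tag{9}$$

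such that each set of the family has a strict solution with $\eta\cdot f=1$.

**Proposition 7.** *Let a scheme of type $(N,s,m)$ be extendable with respect to $t$ sets. Then there exist*

1. *for each $n\ge1$, a scheme of type $(N+n,s+2,m)$ that is extendable with respect to $(2n-1)t$ sets;*
2. *a scheme of type $(N+2,s+1,m)$ that carries at least $3t$ sets.*

*Proof.* For each of the $t$ sets, fix a strict solution with $\eta\cdot f=1$, and put $\xi=\theta\cdot X-2\theta'\cdot f$. Choose $R$ so that $|\xi|<R/2$ for all of them.

For 1, add two coordinates with unit vectors $e,e'$, and extend all old vectors and matrix rows by zeros. Add the vectors

$$w_p=\tfrac12p^2\eta+pe+e'\qquad(p=R,2R,\dots,nR)$$

and the relations

$$e'\cdot X=\eta\cdot f,\qquad(\theta+e)\cdot X=(2\theta'-e)\cdot f.\tag{10}$$

By (9), the new $MH^\top$ is block diagonal, consisting of the old one and $\operatorname{diag}(0,1)$. The condition $He_0=0$ is preserved.

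Replace a solution $X,f$ by $X+\sum z_pw_p$ and $f-\sigma e+\beta e'$. The old equations are unaffected. The relations (10) become

$$\sum z_p=1,\qquad\sigma=\sum z_pp+\xi,$$

and the new form has the value $\frac12p^2-\sigma p+\beta$ at $w_p$.

To use one vector $w_p$, take $z_p=1$ and $\sigma=p+\xi$. To use $w_p$ and $w_{p+R}$, take $\sigma=p+R/2$, with the weights $\frac12+\xi/R$ and $\frac12-\xi/R$. In both cases the subscripts in use are exactly those nearest to $\sigma$. So we can choose $\beta$ to make the form zero on the vectors in use and positive on the other $w_p$.

In both cases the new equations determine the new unknowns uniquely from the old ones, so the whole system is independent. Each old set thus gives $2n-1$ carried sets. Direct substitution shows that (9) holds in the new scheme with the vectors $\eta$, $\theta+2e$ and $e-\theta'$.

For 2, add only the coordinate $e$, the vectors $w_\pm=R\eta\pm e$, and the second relation of (10). The form $f-\sigma e$ has the values $R\mp\sigma$ at $w_\pm$, and the relation reads $\sigma=z_+-z_-+\xi$. We may use neither vector, with $\sigma=\xi$. We may use $w_+$ alone, with $\sigma=R$ and $z_+=R-\xi$. Or we may use $w_-$ alone, with $\sigma=-R$ and $z_-=R+\xi$. Independence follows as before. QED.

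## 6. The Geometry of the Examples

A *run* of an index set is a maximal block of consecutive integers in it. We call $K$ *$j$-admissible* if $|K|$ plus the number of its runs of odd length is at most $2j$. This is the familiar evenness condition of GALE for the lower faces of a cyclic polytope.

Choose $2\le i_1<\dots<i_j\le n$ with successive differences at least 3, and take $\{i_l\}$ or $\{i_l-1,i_l\}$ as the $l$-th run. This gives

$$2^j\binom{n-2j+1}{j}\tag{11}$$

different $j$-admissible subsets of $\{1,\dots,n\}$, for $n\ge2j$.

For $j=2$ and $n\ge4$ we count exactly. There are $4n-6$ admissible sets with one run, and $\binom{n-1}2+2\binom{n-2}2+\binom{n-3}2$ with two. The total is

$$2n^2-6n+7.\tag{12}$$

**Proposition 8.** *For all $j,n\ge1$ there is a scheme of type $(n,2j,\max(1,2j-3))$ that carries all $j$-admissible sets and is extendable with respect to them.*

*Proof.* We take $v_i=(1,t_i,\dots,t_i^{2j})$ and regard $f$ as a polynomial, so that $f\cdot v_i=f(t_i)$.

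For $j=1$, take $t_i=i$ and the single relation $X_0=f_2$. The polynomials $(t-i)^2$ and $(t-i)(t-i-1)$ give strict solutions, and the equations are plainly independent. We have (9) with $\eta=e_2$ and $\theta=\theta'=e_1$.

Let $j\ge2$. Take $t_i=\rho^i$, with $\rho$ large in terms of $j$, and the three relations

$$X_0=f_{2j},\qquad X_1=-\frac2\rho f_{2j-1},\qquad X_2=\frac32f_{2j-2}.\tag{13}$$

Here $MH^\top=\operatorname{diag}(0,0,\frac32)$ if $j=2$, and $MH^\top=0$ if $j>2$.

Let $K$ be admissible. The relations (13) are preserved when all nodes and all roots of $f$ are multiplied by one constant. We may therefore shift the indices so that $\max K=1$, allowing all integers as indices. Thus $t_1=\rho$ and $t_0=1$.

For monic $f$ of degree $2j$, let $\sigma_1,\sigma_2$ be the first two elementary symmetric functions of the roots. Consider the plane points

$$p_i=(t_i,\ t_i^2/\rho),\qquad V(f)=\Big(\frac{2\sigma_1}\rho,\ \frac{3\sigma_2}{2\rho}\Big).$$

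Then (13) says that $\sum x_i=1$ and $\sum x_ip_i=V(f)$. We have

$$p_1=(\rho,\rho),\qquad p_0=(1,1/\rho),\qquad p_i=O(1/\rho)\quad(i<0).$$

All $O$-terms in this proof are uniform in $K$ and $n$.

The equations $f(t_i)=0$, $i\in K$, are independent, since $|K|\le2j$. The full system (8) is independent if, subject to these equations, $MX-Hf$ takes all values in $R^3$. This holds if the points $p_i$ $(i\in K)$ and the points $V(f)$, for monic $f$ vanishing at these $t_i$, do not all lie on one line. That condition will be visible in each case below.

Call a monic $f$ of degree $2j$ *standard* if its roots are as follows: the numbers $t_i$, $i\in K$; one number in $(t_{i-1},t_i)$ for each odd run with first element $i$; and zero for the remaining roots. Such polynomials exist by admissibility. They are positive at every $t_i$ with $i\notin K$, because an even number of roots lie above it.

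*Case 1: $0\in K$ and $|K|\ge3$.* A standard $f$ has the roots $\rho$ and $1$, and all its other roots lie in $[0,1/\rho]$. Hence $V(f)=(2,\frac32)+O(1/\rho)$.

Take $i\in K$ with $i<0$. In plane coordinates $(\tau,\upsilon)$, the sides of the triangle $p_ip_0p_1$ lie on lines that tend to $\upsilon=0$, $\upsilon=\tau-1$ and $\upsilon=\tau$. So $V(f)$ is interior to this triangle for large $\rho$. It is therefore a convex combination of all the $p_i$, $i\in K$, with positive weights.

*Case 2: $0\notin K$ and $|K|\ge2$.* Take a standard $f$, and let the extra root $z$ of the run $\{1\}$ vary in $[1,2]$. Then $V(f)=(2,\frac32z)+O(1/\rho)$.

Let $q$ be the barycentre of the $p_i$ with $i\in K$, $i\ne1$. We have $q=O(1/\rho)$, so the line $qp_1$ tends to $\upsilon=\tau$. The point $V(f)$ is below this line for $z=1$ and above it for $z=2$. For some $z\in(1,2)$ it lies on the line. Its first coordinate is near 2, so it then lies strictly between $q$ and $p_1$.

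*Case 3: $K=\{0,1\}$.* Take $f=(t-\rho)(t-1)(t-z)^2t^{2j-4}$ with $-\frac12\le z\le0$. This polynomial is positive at the other nodes, and $V(f)=(2,\frac32+3z)+O(1/\rho)$. As $z$ varies, $V(f)$ passes from one side of the line $p_0p_1$ to the other, through the open segment between these points.

*Case 4: $K=\{1\}$.* Take $f=(t-\rho)(t^2-\alpha t+\beta)t^{2j-3}$. As $\alpha,\beta$ vary, $V(f)$ covers the plane. We have $V(f)=p_1$ for

$$\alpha=\tfrac12\rho^2-\rho,\qquad\beta=\tfrac53\rho^2-\tfrac12\rho^3.$$

For large $\rho$, the quadratic factor is then negative on $[0,1]$ and positive on $[\rho^2,\infty)$. So $f$ is positive at all nodes other than $\rho$.

Thus every admissible set is carried. Finally, add $\varepsilon f_1$ to the right side of the second relation in (13), with $\varepsilon>0$ small. This adds $\operatorname{diag}(0,\varepsilon,0)$ to $MH^\top$. By the Note in section 5, the sets remain carried, by solutions with $f_{2j}>0$, which we scale to $f_{2j}=1$. Now (9) holds with

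$$\eta=e_{2j},\qquad\theta=e_{2j-1}+\frac2{\rho\varepsilon}e_1,\qquad\theta'=e_{2j-1}.$$

QED.

*Note:* Every $j$-set is $j$-admissible, and for $r=2j+1$ the pairs satisfying (13) form a space of dimension $2r-3=r+2j-2$. So the bound of prop. 4 is attained. In particular, for every $N$ there is an example in $R^4$ in which all $\binom N2$ pairs of points span edges visited on a single line.

## 7. The Number of Pieces

**Theorem.** *Fix $s\ge2$ and $1\le m\le s$, and put $k=\lfloor s/2\rfloor$. Then $T_m(N,s)\le\Phi(N,s)$ for all $N>s$, and the following statements hold.*

1. *If $m\ge2k-3$, then*
$$T_m(N,s)=3^{s-2k}\,2^kN^k/k!+O(N^{k-1}).$$

2. *If $m\le2k-4$, there is a number $\delta>0$, depending only on $s$, such that for all large $N$*
$$\frac{k!\,j^j}{j!\,k^k}-O(1/N)\le\frac{T_m(N,s)}{\Phi(N,s)}\le1-\delta,\qquad\text{where }j=\Big\lfloor\frac{m+3}2\Big\rfloor.$$

3. *For lines in dimensions 4 and 5, and all $N>s$,*
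$$2N^2-6N+7\le T_1(N,4)\le2N^2-4N+1,$$
$$6N^2-42N+81\le T_1(N,5)\le6N^2-36N+63.$$

*In particular, $T_m(N,s)/\Phi(N,s)\to1$ as $N\to\infty$ if and only if $m\ge2k-3$. For $m=1$ this happens if and only if $s\le5$.*

*Proof.* The upper bounds follow from (1), (2), the corollary of prop. 2, and prop. 5.

For the lower bounds, put $j=\min(k,\lfloor(m+3)/2\rfloor)$, so that $\max(1,2j-3)\le m$. Put also

$$n=\lfloor(N-2)/k\rfloor,\qquad n_0=N-(k-j)n-2(s-2k)\ge jn.$$

Start from the scheme of prop. 8 with $n_0$ vectors. Apply part 1 of prop. 7 exactly $k-j$ times, with $n$ new vectors each time. If $s$ is odd, finish with part 2. By (11) and prop. 6, for large $N$,

$$T_m(N,s)\ge3^{s-2k}\,2^j\binom{jn-2j+1}j(2n-1)^{k-j}=3^{s-2k}\,2^k\,\frac{j^j}{j!}\Big(\frac Nk\Big)^k-O(N^{k-1}).$$

In view of (2), this gives the lower bound in 2. It also gives the one in 1, where $j=k$.

For 3 we have $j=k=2$, and we use (12) in place of (11). In dimension 4 we take $n_0=N$. In dimension 5 we take $n_0=N-2$ and multiply by 3. QED.

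The $(\lambda,K)$-sequences of [1] also subdivide the part of the segment that lies inside $\operatorname{conv}(A)$. In general position this changes the worst case only by a bounded amount.

**Corollary.** *Let $t(A,c,d)$ be the least number of intervals of positive length in a $(\lambda,K)$-sequence from $c$ to $d$. Its maximum over all $c,d$, all inner products and all $N$-point sets $A\subset R^s$ in general position lies between $T_1(N,s)$ and $T_1(N,s)+2^{2s+2}$.*

*Proof.* On each interval $P$ is affine. The lower bound therefore follows from prop. 2, with a sufficiently long segment.

For the upper bound, the visited faces divide the segment into at most $T_1(N,s)$ intervals. Every proper face is a simplex, so its interval needs no subdivision. By Carathéodory's theorem, applied to its two ends, the interval inside $\operatorname{conv}(A)$ lies in the hull of at most $2s+2$ points of $A$. It is covered by the convex sets $C(K)$, where $K$ runs through the affinely independent subsets of these points. So it can be divided into at most $2^{2s+2}$ intervals, each with its interior in one $C(K)$. The division points can be accommodated by intervals of length zero. QED.

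## 8. The Cone Problem

The second problem of [1] is

$$\inf\{\|x-y\|:x\in\operatorname{cone}(A)\}.\tag{II}$$

We consider it in $R^{s+1}$, for $N$ generators that lie in an open half-space bounded by a hyperplane through the origin, and for flats of dimension $m$, $1\le m\le s$.

**Proposition 9.** *The largest number of pieces for these problems satisfies the bounds of the Theorem, with each upper bound on the number of pieces increased by 1.*

*Proof.* After a linear change of coordinates and positive scalings, the generators have the form $(1,a_i)$. The faces of the cone are its apex and the cones over the nonempty faces of $\operatorname{conv}(a_1,\dots,a_N)$. The apex accounts for the added 1.

The weights of a point of the cone are bounded by its zeroth coordinate, so the projection depends continuously on the $a_i$. Props. 1 and 2 therefore hold with the same proofs, affine hulls being replaced by linear spans. In the proof of prop. 5 we take $X_K=Py$ and $f_K=C(Py-y)$. Then $X_K-C^{-1}f_K$ lies in the linear span of $Y$. The pairs again lie in a space of dimension at most $r+m+1$, and the upper bounds follow.

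For the lower bounds, take an example from the proof of prop. 6, and translate it so that $Y$ is a linear subspace. Give $R^{s+1}$ the inner product with matrix $\hat C=\operatorname{diag}(\omega,C)$, $\omega>0$. For a carried set $K$, with its points $x$ and $y$, define $f$ by $f\cdot(1,z)=(x-y,z-x)$. Put

$$\hat y=(1,x)-\hat C^{-1}f=(1-f_0/\omega,\ y).$$

The form $f$ is zero on the generators indexed by $K$ and positive on the others. Hence $(1,x)$ is the projection of $\hat y$ on the cone, and all points near $\hat y$ are projected into the relative interior of the same face.

For large $\omega$ we have $1-f_0/\omega>0$ for all the sets $K$. A positive multiple of each $\hat y$ then lies in the $m$-flat $\{1\}\times Y$. The projection on a cone is positively homogeneous, so all these faces are visited on that flat. QED.

## References

[1] PHILIP, J.: A quadratic programming algorithm. Z. Wahrscheinlichkeitstheorie verw. Geb. **5**, 55–70 (1966).

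[2] BEMPORAD, A., M. MORARI, V. DUA and E. N. PISTIKOPOULOS: The explicit linear quadratic regulator for constrained systems. Automatica **38**, 3–20 (2002).

[3] GUPTA, S., H. MORTAGY and S. POKUTTA: A unifying perspective on descent directions for constrained minimization and switching criteria. arXiv:2006.08426.

[4] MCMULLEN, P.: The maximum numbers of faces of a convex polytope. Mathematika **17**, 179–184 (1970).

[5] AMENTA, N., and G. M. ZIEGLER: Shadows and slices of polytopes. Proc. 12th ACM Symposium on Computational Geometry, 10–19 (1996). See also: Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90 (1999).

[6] GÄRTNER, B., M. JAGGI and C. MARIA: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3**, 168–195 (2012).

[7] MAIRAL, J., and B. YU: Complexity analysis of the Lasso regularization path. Proc. 29th International Conference on Machine Learning (2012). arXiv:1205.0079.

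[8] PFEIFLE, J., and G. M. ZIEGLER: On the monotone upper bound problem. Experiment. Math. **13**, 1–11 (2004).

[9] PÓR, A.: Universality of vector sequences and universality of Tverberg partitions. arXiv:1805.07197 (2018).
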